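# A PRODUCT FORMULA FOR BROADCAST AND INCREMENTAL OPTIMIZATION ALGORITHMS IN COMPLETE METRIC SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each participant in a network holds an objective function and a nonexpansive mapping, and the sum of the functions is to be minimized over the common fixed points. We determine what algorithms combining broadcast and incremental steps compute when their step sizes are small. The underlying space is any complete metric space. We assume that the mappings are strongly quasi-nonexpansive, that each function generates a gradient flow in the sense of the evolution variational inequality, that the closure of its domain admits a nonexpansive, strongly quasi-nonexpansive retraction, and that the constrained sum is finite somewhere. We prove that the constrained sum then generates a gradient flow, given by Trotter's product formula. No compactness, curvature bound, or constraint qualification is used. We also prove that, when started in the closure of the domain of the sum, the combined algorithms follow this flow on bounded time intervals, uniformly over all partitions and processing orders. This covers steps that satisfy a dissipative discrete variational inequality, as proximal and gradient steps do in Hilbert space. It also covers exact flow steps for densely defined functions if the time increments have small total variation. For the Hilbert space algorithm of Iiduka and Hishinuma, with smooth strongly convex objectives, we deduce strong convergence under arbitrary changes of order and compute the small-step acceleration factor from a feasible starting point.

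**Key words.** broadcast optimization algorithm, evolution variational inequality, fixed point, gradient flow, incremental optimization algorithm, Trotter product formula

**AMS subject classifications.** 47H09, 47H20, 49J40, 65K05, 90C25

## 1. Introduction.

Consider a network formed by an operator (participant $0$) and users $1,\dots,I$. Participant $i$ has a private function $f^{(i)}$ and a private nonexpansive mapping $T^{(i)}$. Together they wish to

$$\text{minimize } \sum_{i=0}^{I} f^{(i)}(x)\ \text{ subject to } x\in C:=\bigcap_{i=0}^{I}\mathrm{Fix}\big(T^{(i)}\big). \tag{1.1}$$

In a Hilbert space, the basic action of participant $i$ is $T^{(i)}(\mathrm{Id}-\lambda_n\nabla f^{(i)})$. These actions can be arranged in two classical ways.

(I) A *broadcast* algorithm applies all of them to the same point and averages the results.

(II) An *incremental* algorithm applies them one after another.

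Iiduka and Hishinuma [14] divide the users into $S$ subnetworks, apply (II) inside each subnetwork, and apply (I) across the subnetworks and the operator. In convex feasibility this arrangement is called string averaging [8]. They prove strong convergence for firmly nonexpansive mappings and smooth strongly convex functions. Their work leaves two questions.

(i) May the processing order change from one iteration to the next? This is posed in [14, Remark 3.1 and section 5].

(ii) Their experiments need fewer iterations as $S$ decreases. What does the arrangement of the network actually change?

We answer both by identifying the whole trajectory in the limit of small steps. Every arrangement follows the same curve, the gradient flow of (1.1). The order does not affect the limit, and the partition only sets the clock, which advances by $\lambda_n/(S+1)$ per iteration.

A statement of this kind is a nonlinear Trotter product formula. For convex functions on a Hilbert space, taken in a fixed cyclic order, the formula is due to Kato and Masuda [15]; see also [4, 6, 20]. It was extended to Hadamard spaces by Stojkovic [21] (see also Bačák [3]) and to CAT(1) spaces by Ohta and Pálfia [18]. Pischke [19] gives a probabilistic formula under nonpositive curvature. Clément and Maas [10] work under the convexity assumptions of [1], which cover the Wasserstein space. They need an additional stability hypothesis, which limits how much a step for one function increases the other. Random sampling of the participants in (1.1) is studied in [13], where, under further conditions, weak cluster points are shown to be solutions.

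These product formulas rely on the geometry of the space. Our main finding is that, once the individual flows and suitable retractions onto their domains exist, *completeness is the only property of the space that is needed*. Under assumptions (A1)–(A3) below, Theorem 3.1 constructs the flow of the constrained sum and proves the product formula. In particular, on any complete metric space, a proper finite sum of densely defined functions that generate flows again generates a flow. To our knowledge, this is new even without the mappings $T^{(i)}$. Theorem 3.2 extends the formula to changing partitions and orders, and to the inexact steps allowed by Assumption 3.1.

The difficulty is that a general metric space offers no weak limits and need not have resolvents. Moreover, a run with a small step serves as a comparison point for a run with a larger step, but not conversely. We collect the infinitely fine runs in an ultrapower and show that all runs from one such point agree to first order in time. Ekeland's principle then propagates this agreement. Ultrapowers were used for product formulas in [21]. Ekeland's principle was used to compare flows with discrete schemes by Muratori and Savaré [17], and our continuation argument is of the type introduced in [5].

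Section 2 collects the definitions and states the problem. Section 3 presents the algorithm and proves the two theorems. Section 4 applies them in Hilbert, Hadamard, and Wasserstein spaces, and section 5 lists what remains open.

## 2. Mathematical preliminaries.

### 2.1. Notation.

Throughout, $(X,d)$ is a complete metric space and $N:=I+1$. For $f\colon X\to(-\infty,\infty]$, put $\operatorname{dom}f:=\{f<\infty\}$ and let $\overline{\operatorname{dom}}\,f$ be its closure. The function $f$ is *proper* if $\operatorname{dom}f\neq\emptyset$. The function $\iota_C$ equals $0$ on $C$ and $\infty$ elsewhere. We fix $\kappa\ge0$ and put

$$\beta:=N\kappa,\qquad \tilde t:=\int_0^t e^{\kappa r}\,dr .$$

Thus $t\le\tilde t\le t+O(t^2)$ as $t\downarrow0$. The letter $K$ denotes constants that do not depend on the step sizes and may change from line to line.

### 2.2. Definitions and propositions.

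Let $f$ be proper and lower semicontinuous. We say that $f$ *generates a $\kappa$-flow* if every point of $\overline{\operatorname{dom}}\,f$ is the initial point of a continuous curve $u\colon[0,\infty)\to X$ such that

$$d^2(u(t),z)-d^2(u(s),z)\le\int_s^t\big[\kappa\, d^2(u(r),z)+2f(z)-2f(u(r))\big]\,dr \tag{2.1}$$

for all $0\le s\le t$ and $z\in\operatorname{dom}f$. This is the integral form of the evolution variational inequality with parameter $-\kappa$.

**Proposition 2.1** (see [17, Theorems 3.3 and 3.5]). *Suppose that $f$ generates a $\kappa$-flow. Then the curve starting from $x$ is unique; denote it by $\Phi_tx$. The mappings $\Phi_t$ form a semigroup on $\overline{\operatorname{dom}}\,f$, and $\Phi_t$ is $e^{\kappa t}$-Lipschitz. The function $t\mapsto f(\Phi_tx)$ is nonincreasing, and it is finite for $t>0$. For $t>0$ and $z\in\operatorname{dom}f$,*

$$d^2(\Phi_tx,z)\le e^{\kappa t}d^2(x,z)+2\tilde t\,\big(f(z)-f(\Phi_tx)\big). \tag{2.2}$$

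We call $T\colon X\to X$ *firm* if it is nonexpansive, has a fixed point, and is strongly quasi-nonexpansive. The last condition means that, for some $c>0$,

$$d^2(Tx,z)+c\,d^2(x,Tx)\le d^2(x,z)\qquad(x\in X,\ z\in\mathrm{Fix}(T)). \tag{2.3}$$

In a Hilbert space, every firmly nonexpansive or averaged mapping with a fixed point is firm.

A family $U_\lambda\colon X\to X$, defined for small $\lambda>0$, is a *descent rule* for $f$ if there is $c\ge0$ such that, for each $z\in\operatorname{dom}f$,

$$d^2(U_\lambda x,z)+c\,d^2(x,U_\lambda x)+2\lambda f(U_\lambda x)\le(1+\kappa\lambda)\,d^2(x,z)+2\lambda f(z)+o(\lambda) \tag{2.4}$$

as $\lambda\downarrow0$, uniformly for $x$ in bounded sets. The rule is *dissipative* if $c>0$. No continuity of $U_\lambda$ is required. Section 4 verifies (2.4) for gradient and proximal steps. If $f$ generates a $\kappa$-flow and has dense domain, then (2.2) shows that $U_\lambda=\Phi_\lambda$ is a descent rule with $c=0$.

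**Proposition 2.2** (see [11]). *Let $g$ be a real-valued lower semicontinuous function, bounded below, on a nonempty complete metric space $(\Sigma,\varrho)$. Then some $p\in\Sigma$ satisfies $g(q)\ge g(p)-\varrho(p,q)/4$ for all $q\in\Sigma$.*

**Proposition 2.3.** *Let $0<h\le1$. Suppose that $a_0,\dots,a_N\in[0,M]$ and $v_0,\dots,v_I\le M$ satisfy $a_{i+1}\le e^{\kappa h}a_i+2\tilde hv_i$. Then*

$$a_N\le(1+\beta h)a_0+2h\sum_{i=0}^I v_i+Kh^2,$$

*where $K$ depends only on $M$, $N$, and $\kappa$.*

*Proof.* Since $0\le\tilde h-h\le Kh^2$ and $v_i\le M$, we have $a_{i+1}\le a_i+\kappa ha_i+2hv_i+Kh^2$. In particular, $a_i\le a_0+Kh$. Substitute this bound in the term $\kappa ha_i$ and sum over $i$. □

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For bounded sequences $x=(x_l)$ and $y=(y_l)$ in $X$, put $\hat d(x,y):=\lim_{\mathcal U}d(x_l,y_l)$. Identifying sequences at distance zero gives the *ultrapower* $\hat X$, which is a complete metric space [7, Chapter I.5]. It contains $X$ as the constant sequences, and Lipschitz mappings of $X$ act on it termwise.

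### 2.3. Main problem.

**Problem 2.1.** *Assume that, for $i=0,\dots,I$,*

(A1) *$T^{(i)}\colon X\to X$ is firm;*

(A2) *$f^{(i)}$ is proper and lower semicontinuous and generates a $\kappa$-flow $\Phi^{(i)}$, and there is a firm retraction $P^{(i)}$ of $X$ onto $\overline{\operatorname{dom}}\,f^{(i)}$;*

(A3) *$F:=\sum_{i=0}^If^{(i)}+\iota_C$ is proper.*

*Decide whether $F$ generates a flow, and compute that flow from the actions of the individual participants.*

If $\operatorname{dom}f^{(i)}$ is dense, one takes $P^{(i)}=\mathrm{Id}$. Condition (A3) is the only assumption that links different participants.

## 3. Proposed algorithm and its convergence analysis.

**Algorithm 3.1.**

Step 0. Choose $x_0\in X$ and descent rules $U^{(i)}$ for $f^{(i)}$. Put $n:=0$ and $t_0:=0$.

Step 1. Choose $\lambda_n>0$ and any partition of $\{0,\dots,I\}$ into $m_n$ nonempty ordered strings. Each string starts from $x_n$. Participant $i$ receives a point $p$ from its predecessor and passes on $T^{(i)}q_n^{(i)}$, where $q_n^{(i)}:=U^{(i)}_{\lambda_n}p$. Let $x_n^{(s)}$ be the output of string $s$.

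Step 2. Choose a point $x_{n+1}$ satisfying

$$d^2(x_{n+1},z)\le\frac1{m_n}\sum_{s=1}^{m_n}d^2\big(x_n^{(s)},z\big)\qquad(z\in X). \tag{3.1}$$

Put $h_n:=\lambda_n/m_n$ and $t_{n+1}:=t_n+h_n$. Increase $n$ by one and return to Step 1.

In a Hilbert space the arithmetic mean satisfies (3.1), and the algorithm of [14] is a special case with $m_n=S+1$. With a single string, Step 2 is possible in every metric space. We call one iteration a *round*.

**Assumption 3.1.** *For each $i$, either $U^{(i)}$ is dissipative or $\operatorname{dom}f^{(i)}$ is dense.*

The *mesh* of a run is $\sup_nh_n$ if all the rules are dissipative. Otherwise it is $\sup_nh_n+\sum_n|h_{n+1}-h_n|$. For nonincreasing $(h_n)$ it is at most $2h_0$ in either case.

For $h\ge0$, define

$$V_h^{(i)}:=T^{(i)}\Phi_h^{(i)}P^{(i)},\qquad Q_h:=V_h^{(I)}\cdots V_h^{(0)}.$$

**Theorem 3.1.** *Under* (A1)–(A3), *$F$ generates a $\beta$-flow $\Phi$. For every $a\in\overline{\operatorname{dom}}\,F$,*

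$$\Phi_ta=\lim_{h\downarrow0}Q_h^{\lfloor t/h\rfloor}a,$$

*uniformly for $t$ in bounded intervals.*

**Theorem 3.2.** *Suppose that* (A1)–(A3) *and Assumption* 3.1 *hold. For all $a\in\overline{\operatorname{dom}}\,F$, $t^*>0$, and $\varepsilon>0$, there is $\delta>0$ with the following property. Every run of Algorithm* 3.1 *with $d(x_0,a)\le\delta$ and mesh at most $\delta$ satisfies*

$$d(x_n,\Phi_{t_n}a)\le\varepsilon\qquad\text{whenever }t_n\le t^*.$$

*The number $\delta$ does not depend on the partitions or the orders.*

*Remark* 3.1. Firmness cannot be replaced by nonexpansiveness. In $\mathbb R^2$ with standard basis $\mathbf e_1,\mathbf e_2$, take $T^{(0)}=\mathrm{Id}$ and $f^{(0)}(x)=-\langle \mathbf e_2,x\rangle$. For $i=1,2$, take $T^{(i)}x=\|x\|\mathbf e_i$ and $f^{(i)}=0$. Then $C=\{0\}$, but $Q_h^n0=nh\,\mathbf e_2$.

These two mappings are also nonexpansive retractions onto rays, and descent rules with $c=0$ for the indicator functions of those rays. So neither the firmness in (A2) nor Assumption 3.1 can be omitted. Finally, Hundal's example [12] shows that the limit in Theorem 3.1 need not exist when $a\notin\overline{\operatorname{dom}}\,F$.

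### 3.1. Proof of Theorem 3.1.

The mapping $Q_h$ is $e^{\beta h}$-Lipschitz. Define the energy of the sweep starting from $x$ by

$$e_h(x):=\sum_{i=0}^If^{(i)}\big(\Phi_h^{(i)}P^{(i)}V_h^{(i-1)}\cdots V_h^{(0)}x\big).$$

For $a\in\operatorname{dom}F$, we have $Q_0a=a$ and $e_0(a)=F(a)$. Fix a point $\bar z\in\operatorname{dom}F$.

**Lemma 3.1.** *Each $f^{(i)}$ is bounded below on bounded sets. There is $\bar h\in(0,1]$ such that, for $h\le\bar h$, all points computed in forming $Q_h^nx$ stay in a bounded set when $x$ and $nh$ do. For fixed $h\in(0,\bar h]$, the function $e_h$ is bounded on bounded sets.*

*Proof.* Apply (2.2) with $x=\bar z$ and $t=1$ to get

$$f^{(i)}(z)\ge-K\big(1+d^2(z,\bar z)\big)\qquad(z\in X). \tag{3.2}$$

Now use (2.2) with $z=\bar z$, together with (3.2). For small $h$, this gives

$$1+d^2\big(\Phi_h^{(i)}P^{(i)}x,\bar z\big)\le(1+Kh)\big(1+d^2(x,\bar z)\big).$$

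The mappings $T^{(i)}$ and $P^{(i)}$ do not increase the distance to $\bar z$, so the second assertion follows. Inequality (2.2) with $z=\bar z$ also bounds each summand of $e_h$ from above. □

From now on, $h\le\bar h$. For a bounded sequence $x=(x_l)$ and $h>0$, put $e_h(x):=\lim_{\mathcal U}e_h(x_l)$. Whenever we iterate $Q_h$ from a point of $\hat X$, we fix a representative of that point.

We next define a relaxed energy on $\hat X$. For a bounded sequence $y$, let $\Psi_0(y)$ be the infimum of $\lim_{\mathcal U}e_{\mu_l}(y_l)$ over all sequences $\mu_l\in[0,\bar h]$ such that

$$\lim_{\mathcal U}\mu_l=0,\qquad\lim_{\mathcal U}d(Q_{\mu_l}y_l,y_l)=0. \tag{3.3}$$

The infimum of the empty set is $\infty$. Put

$$\Psi(w):=\sup_{r>0}\ \inf\{\Psi_0(y):\hat d(y,w)<r\}.$$

Then $\Psi$ is well defined and lower semicontinuous on $\hat X$, and it is bounded below on bounded sets. Taking $\mu_l=0$ shows that $\Psi\le F$ on $X$.

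**Lemma 3.2.** *Let $\Psi(w)<\infty$. For $x$ in a bounded subset of $\hat X$ and $h>0$,*

$$\hat d^2(Q_hx,w)\le(1+\beta h)\,\hat d^2(x,w)+2h\big(\Psi(w)-e_h(x)\big)+Kh^2, \tag{3.4}$$

*where $K$ depends on $w$ and the bounded set. Consequently,*

$$\hat d^2(Q_h^nw,w)\le Knh\qquad(nh\le1). \tag{3.5}$$

*Proof.* Let $0\le\mu<h$. Let $p,q\in\overline{\operatorname{dom}}\,f^{(i)}$ with $f^{(i)}(\Phi^{(i)}_\mu q)<\infty$. Write $\Phi_h^{(i)}=\Phi_{h-\mu}^{(i)}\Phi_\mu^{(i)}$ and apply (2.2) with the comparison point $\Phi_\mu^{(i)}q$. This gives

$$d^2\big(\Phi_h^{(i)}p,\Phi_\mu^{(i)}q\big)\le e^{\kappa(h+\mu)}d^2(p,q)+2\,\widetilde{(h-\mu)}\,\Big(f^{(i)}\big(\Phi_\mu^{(i)}q\big)-f^{(i)}\big(\Phi_h^{(i)}p\big)\Big).$$

Take $y$ and $(\mu_l)$ satisfying (3.3), with $\hat d(y,w)<1$ and $E:=\lim_{\mathcal U}e_{\mu_l}(y_l)\le\Psi(w)+1$. Every summand of $E$ is bounded below, and therefore each is also bounded above by a constant depending only on $w$.

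Apply the displayed inequality along the two sweeps $Q_hx_l$ and $Q_{\mu_l}y_l$, using the nonexpansiveness of $P^{(i)}$ and $T^{(i)}$. Pass to the limit along $\mathcal U$. Proposition 2.3 and (3.3) give (3.4) with $(y,E)$ in place of $(w,\Psi(w))$. Letting $y\to w$ and $E\to\Psi(w)$ proves (3.4).

Since $e_h$ is bounded below along the run from $w$, each step increases $\hat d^2(\cdot,w)$ by at most $Kh$. This proves (3.5). □

The next lemma says that fine runs produce new comparison points.

**Lemma 3.3.** *Let $\Psi(z)<\infty$ and $y^k:=Q_{h_k}^{n_k}z$, where $0<h_k\to0$ and $n_kh_k\le1$. Suppose that $\hat d(y^k,z)\to r$ and $\limsup_ke_{h_k}(y^k)\le E<\infty$. Then some $w\in\hat X$ satisfies $\hat d(w,z)=r$ and $\Psi(w)\le E$.*

*Proof.* By (3.5), $\hat d(Q_{h_k}y^k,y^k)\le e^{\beta}\hat d(Q_{h_k}z,z)\to0$. Hence there are $\varepsilon_k\to0$ such that $\mathcal U$ contains the set $A_k$ of all $l\ge k$ with

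$$d(Q_{h_k}y_l^k,y_l^k)\le\varepsilon_k,\qquad e_{h_k}(y_l^k)\le E+\varepsilon_k,\qquad|d(y_l^k,z_l)-r|\le\varepsilon_k.$$

Let $k(l)$ be the largest $k$ with $l\in A_k$, and put $w_l:=y_l^{k(l)}$ and $\mu_l:=h_{k(l)}$. If there is no such $k$, put $w_l:=z_l$ and $\mu_l:=\bar h$.

Since $k(l)\ge k$ on $A_k$, we have $k(l)\to\infty$ along $\mathcal U$. Thus $w$ and $(\mu_l)$ satisfy (3.3), $\hat d(w,z)=r$, and $\Psi(w)\le\Psi_0(w)\le E$. □

The following lemma is the main step. It shows that all sufficiently fine runs from $z$ agree to first order.

**Lemma 3.4.** *Let $\Psi(z)<\infty$, $\varepsilon\in(0,1]$, and $\tau_0>0$. There are $\tau\in(0,\tau_0]$ and $z'\in\hat X$ with $\Psi(z')\le\Psi(z)$ such that, for $\sigma:=\tau+\Psi(z)-\Psi(z')$,*

$$\hat d(z,z')\le\min\{\sigma,1\},\qquad\limsup_{h\downarrow0}\hat d\big(Q_h^{\lfloor\tau/h\rfloor}z,z'\big)\le\varepsilon\sigma.$$

*Proof.* Put $E:=\Psi(z)$ and

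$$z^h(t):=Q_h^{\lfloor t/h\rfloor}z,\qquad\rho_h(t):=\hat d(z^h(t),z),\qquad G_h(t):=h\sum_{n<\lfloor t/h\rfloor}\big(E-e_h(Q_h^nz)\big).$$

Summing (3.4) shows that, for fixed $w\in\operatorname{dom}\Psi$ and uniformly for $t\le1$,

$$\hat d^2(z^h(t),w)\le\hat d^2(z,w)+\beta\int_0^t\hat d^2(z^h(s),w)\,ds-2t\big(E-\Psi(w)\big)+2G_h(t)+O(h). \tag{3.6}$$

Consider the slope

$$L:=\limsup_{w\to z}\frac{(E-\Psi(w))_+}{\hat d(w,z)}\in[0,\infty],$$

with $L:=0$ if $z$ is isolated.

If $L=\infty$, choose $z'$ with $0<\hat d(z,z')\le\min\{1,(\varepsilon/2)(E-\Psi(z'))\}$. By (3.5), $\rho_h(\tau)\le\hat d(z,z')$ for all $h$ when $\tau$ is small. The triangle inequality then proves the lemma. So suppose that $L<\infty$.

Below, an inequality with an error $o(t^p)$ means that we first take the upper limit as $h\downarrow0$ (the lower limit, for a lower bound) and then let $t\downarrow0$.

(i) *Upper bounds.* Fix $\eta>0$. In some closed ball about $z$, we have $E-\Psi(w)\le(L+\eta)\hat d(w,z)$. By (3.5), there is $t_1\in(0,1]$ such that, for $t\le t_1$, the point $z^h(t)$ lies in this ball and $\beta\rho_h(t)\le2\eta$.

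Lemma 3.3 implies

$$\limsup_{h\downarrow0}\ \sup_{t\le t_1}\big[E-e_h(z^h(t))-(L+\eta)\rho_h(t)\big]\le0.$$

Indeed, a sequence violating this would yield a point $w$ in the ball with $E-\Psi(w)>(L+\eta)\hat d(w,z)$.

Combine this with (3.6) for $w=z$. We obtain numbers $\gamma_h\to0$ such that, for $t\le t_1$,

$$G_h(t)\le(L+\eta)\int_0^t\rho_h+\gamma_h,\qquad\rho_h(t)^2\le2(L+2\eta)\int_0^t\rho_h+\gamma_h.$$

The second inequality integrates to $\rho_h(t)\le(L+2\eta)t+\sqrt{\gamma_h}$. As $\eta$ is arbitrary,

$$\sup_{s\le t}\rho_h(s)\le Lt+o(t),\qquad G_h(t)\le\tfrac12L^2t^2+o(t^2). \tag{3.7}$$

If $L=0$, the lemma follows with $z'=z$. Suppose now that $L>0$.

(ii) *Lower bound.* Fix $\eta\in(0,L)$. Choose $w$ with $0<r:=\hat d(w,z)\le\eta$ and $E-\Psi(w)\ge(L-\eta)r$. The triangle inequality, (3.6), and (3.7) give

$$r^2-2r\rho_h(t)\le\hat d^2(z^h(t),w)\le r^2+\beta r^2t-2(L-\eta)rt+o(t).$$

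Hence $\rho_h(t)\ge(L-\eta-\beta\eta/2)t-o(t)$. As $\eta$ is arbitrary, $\rho_h(t)\ge Lt-o(t)$. Inserting this in (3.6) with $w=z$, and using (3.7) for the integral, we find

$$G_h(t)\ge\tfrac12L^2t^2-o(t^2). \tag{3.8}$$

(iii) *Choice of $z'$.* Fix $\eta\in(0,1/2]$ with $9\eta L^2\le\varepsilon^2$. By (3.7) and (3.8),

$$G_h((1+\eta)\tau)-G_h(\tau)\ge(\eta+\eta^2/2)L^2\tau^2-o(\tau^2).$$

The terms in this difference have total weight $\eta\tau+O(h)$. So, for small $\tau$ and then all small $h$, one of them satisfies $E-e_h(Q_h^nz)\ge L^2\tau$. Lemma 3.3 and (3.7) now provide, for each small $\tau$, a point $z'$ with

$$\Psi(z')\le E-L^2\tau,\qquad\hat d(z,z')\le(1+2\eta)L\tau.$$

Use this point in (3.6). In the limit $h\downarrow0$ the integral is $O(\tau^3)$. Thus, for small $\tau$,

$$\limsup_{h\downarrow0}\hat d^2(z^h(\tau),z')\le\big[(1+2\eta)^2-2+1\big]L^2\tau^2+o(\tau^2)\le9\eta L^2\tau^2\le\varepsilon^2\sigma^2.$$

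Finally, $\hat d(z,z')\le2L\tau\le\tau+L^2\tau\le\sigma$, and $2L\tau\le1$ for small $\tau$. □

*Proof of Theorem* 3.1. Let $a\in\operatorname{dom}F$ and $x^h(t):=Q_h^{\lfloor t/h\rfloor}a$. By (3.5) and the Lipschitz bound for $Q_h$,

$$d(Q_h^{k+n}a,Q_h^ka)\le e^{\beta kh}\sqrt{Knh}\qquad(nh\le1). \tag{3.9}$$

Fix $t^*>0$. It follows that

$$\Delta(t,z):=\limsup_{h\downarrow0}\hat d(x^h(t),z)$$

is continuous on $[0,t^*]\times\hat X$.

Let $R$ bound $d(x^h(t),a)$ for $t\le t^*$, and let $m$ be the infimum of $\Psi$ on the closed ball of radius $R+2$ about $a$. Put $M:=e^{\beta t^*}(t^*+F(a)-m)>0$. For $0<\varepsilon\le\min\{1,1/M\}$, define

$$\Sigma:=\big\{(t,z)\in[0,t^*]\times\hat X:\ \Delta(t,z)\le1,\ \ \Delta(t,z)\le\varepsilon e^{\beta t}\big(t+F(a)-\Psi(z)\big)\big\}.$$

This set contains $(0,a)$ and is closed, so it is complete for the metric $|t-t'|+\hat d(z,z')$. The function $g(t,z):=\Psi(z)-t$ is finite, lower semicontinuous, and bounded below on $\Sigma$. Let $(t,z)$ be the point given by Proposition 2.2.

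Suppose that $t<t^*$, and apply Lemma 3.4 with $\tau_0=t^*-t$. The integers $\lfloor(t+\tau)/h\rfloor$ and $\lfloor t/h\rfloor+\lfloor\tau/h\rfloor$ differ by at most one. Hence (3.9) and the Lipschitz bound give

$$\Delta(t+\tau,z')\le e^{\beta\tau}\Delta(t,z)+\varepsilon\sigma\le\varepsilon e^{\beta(t+\tau)}\big(t+\tau+F(a)-\Psi(z')\big).$$

Since $\hat d(z',a)\le R+2$, the right-hand side is at most $\varepsilon M\le1$. Thus $(t+\tau,z')\in\Sigma$. This point is within distance $2\sigma$ of $(t,z)$ and lowers $g$ by $\sigma>0$, contradicting Proposition 2.2.

Therefore $t=t^*$, and

$$\limsup_{h,h'\downarrow0}d\big(x^h(t^*),x^{h'}(t^*)\big)\le2\Delta(t^*,z)\le2\varepsilon M.$$

Since $\varepsilon$ is arbitrary and $X$ is complete, $x^h(t^*)$ converges in $X$. By (3.9), $x^h$ converges locally uniformly to a continuous curve $u$. The Lipschitz bound extends this conclusion to every $a\in\overline{\operatorname{dom}}\,F$.

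It remains to identify $u$. If $p_h\to p$, then $\Phi_h^{(i)}P^{(i)}p_h\to P^{(i)}p$. Both $x^h(t)$ and $Q_hx^h(t)$ tend to $u(t)$, so $Q_0u(t)=u(t)$. Add the inequalities (2.3), with $z=\bar z$, along this product. The sum shows that every $P^{(i)}$ and $T^{(i)}$ fixes $u(t)$.

Consequently, all points of the sweep from $x^h(t)$ converge to $u(t)\in C$. Lower semicontinuity gives

$$\liminf_{h\downarrow0}e_h(x^h(t))\ge F(u(t)). \tag{3.10}$$

Now sum (3.4) between times $s$ and $t$, with $w=z\in\operatorname{dom}F$ and $\Psi(z)\le F(z)$. By (3.10) and Fatou's lemma, $u$ satisfies (2.1) with $(F,\beta)$ in place of $(f,\kappa)$. □

### 3.2. Proof of Theorem 3.2.

Suppose that the theorem fails for some $a$, $t^*$, and $\varepsilon$. Then there is a sequence of runs, with mesh tending to zero and $x_0\to a$, each of which violates the conclusion at some index. After that index, continue each run with one string and with its last increment $h_n$ held constant. This does not increase the mesh, and it ensures that $t_n\to\infty$.

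We suppress the index of the run. In this subsection, $o(1)$ refers to this sequence of runs, and sums over $n$ extend over the rounds with $t_n<t^*+2$. Put

$$e_n:=\sum_{i=0}^If^{(i)}\big(q_n^{(i)}\big).$$

Let $\delta_n^2$ be the sum of the squared displacements made in round $n$ by the $T^{(i)}$ and by the dissipative rules. For $y\in X$, let $\omega_n(y)$ be the maximum of $|d^2(p,y)-d^2(x_n,y)|$ over the points $p$ computed in Step 1 of round $n$.

**Lemma 3.5.** *Apart from finitely many runs, all points computed in these rounds lie in one bounded set. There is $c'>0$ such that, for each $z\in\operatorname{dom}F$ and uniformly in $n$,*

$$d^2(x_{n+1},z)\le(1+\beta h_n)d^2(x_n,z)+2h_n\big(F(z)-e_n\big)-c'\delta_n^2+o(1)h_n. \tag{3.11}$$

*Moreover, $e_n\ge-K$, $\sum_nh_ne_n\le K$, and $\sum_nh_n\omega_n(y)\to0$ for every $y\in X$.*

*Proof.* Fix a ball about $\bar z$. By (2.4) and (3.2), for $p$ in this ball and small $\lambda$,

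$$1+d^2(U_\lambda^{(i)}p,\bar z)\le(1+K\lambda)\big(1+d^2(p,\bar z)\big).$$

The threshold for $\lambda$ depends on the ball, but $K$ does not. Since $\lambda_n\le Nh_n$, induction using (3.1) keeps all points in a sufficiently large ball. In particular, $e_n\ge-K$.

By (2.4), each input $p$ in round $n$ satisfies $d^2(p,z)\le d^2(x_n,z)+O(\lambda_n)$. Use this to bound the terms $\kappa\lambda_nd^2(p,z)$. Adding (2.3) and (2.4) along the strings and applying (3.1) gives (3.11). Summing (3.11) shows that $\sum_nh_ne_n\le K$ and $\sum_n\delta_n^2\le K$. By the Cauchy–Schwarz inequality, $\sum_nh_n\delta_n\to0$.

If all rules are dissipative, then $\omega_n(y)\le K\delta_n$, and the proof is complete.

Otherwise, consider a rule for a function with dense domain. By (2.4), it increases $d^2(\cdot,z)$ by at most $o(1)$ for each $z$ in that domain. By density and boundedness, the same holds for $y$. Hence any consecutive portion of a string increases $d^2(\cdot,y)$ by at most $b_n:=K\delta_n+o(1)$, where we take $b_n\ge0$. By (3.1),

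$$g_n:=d^2(x_n,y)-d^2(x_{n+1},y)+b_n\ge0.$$

If $p$ is a point of one string, then (3.1) also gives

$$m_nd^2(x_{n+1},y)\le d^2(p,y)+b_n+(m_n-1)\big(d^2(x_n,y)+b_n\big).$$

Thus $-Ng_n\le d^2(p,y)-d^2(x_n,y)\le b_n$, and so $\omega_n(y)\le Ng_n+b_n$.

We already know that $\sum_nh_nb_n\to0$. Summation by parts bounds $\sum_nh_n(g_n-b_n)$ by a constant times the mesh. This proves the last assertion. □

Inequality (3.11) compares a run with points of the flow. The next lemma gives the reverse comparison, although the iterates need not belong to $\operatorname{dom}F$.

**Lemma 3.6.** *Let $z\in\operatorname{dom}F$, $\tau>0$, and $z':=\Phi_\tau z$. There is a countable set $Y\subset X$ with the following property. Select one round $n$ from each run so that the $e_n$ are bounded above and $\omega_n(y)\to0$ for all $y\in Y$. Then*

$$d^2(x_n,z')\le d^2(x_n,z)+\beta\tau\max_{0\le r\le\tau}d^2(x_n,\Phi_rz)+2\tau\big(e_n-F(z')\big)+o(1). \tag{3.12}$$

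*Proof.* Let $Y$ consist of $z$ and all points computed in forming $Q_{\tau/k}^kz$ for $k\ge1$. Fix a large $k$, and put $h:=\tau/k$, $y_l:=Q_h^lz$, and $r_n(y):=d^2(x_n,y)$. At each point of $Y$, the functions $d^2(q_n^{(i)},\cdot)$ and $d^2(T^{(i)}q_n^{(i)},\cdot)$ equal $r_n+o(1)$.

Let $y$ be an input of $V_h^{(i)}$ in this computation, and put $y':=\Phi_h^{(i)}P^{(i)}y$. The point $q_n^{(i)}$ belongs to $\operatorname{dom}f^{(i)}$ and is fixed by $P^{(i)}$. Use it as the comparison point in (2.2), and then apply $T^{(i)}$ to both $y'$ and $q_n^{(i)}$. We obtain

$$r_n\big(V_h^{(i)}y\big)\le e^{\kappa h}r_n(y)+2\tilde h\big(f^{(i)}(q_n^{(i)})-f^{(i)}(y')\big)+o(1).$$

The differences of function values are bounded above, uniformly in $k$. Proposition 2.3 and summation over $l$ give

$$r_n(y_k)\le r_n(z)+\beta\tau\max_{l<k}r_n(y_l)+2\tau e_n-2h\sum_{l<k}e_h(y_l)+K\tau h+o(1).$$

By Theorem 3.1, $\max_{l\le k}d(y_l,\Phi_{lh}z)\to0$ as $k\to\infty$. By (3.10), Fatou's lemma, and Proposition 2.1,

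$$\liminf_{k\to\infty}h\sum_{l<k}e_h(y_l)\ge\int_0^\tau F(\Phi_rz)\,dr\ge\tau F(z').$$

Taking the upper limit over the runs and then letting $k\to\infty$ proves (3.12). □

*Proof of Theorem* 3.2. Fix $b\in\operatorname{dom}F$ and $\tau\in(0,1]$. Put $z_j:=\Phi_{j\tau}b$ and $E_j:=F(z_j)$, so that $E_j$ is nonincreasing. For $j\tau\le t^*$, let $J_j$ be the set of rounds with $j\tau\le t_n<(j+1)\tau$. Its total weight $\sum_{n\in J_j}h_n$ is $\tau+o(1)$. Let $\nu_j$ be the first index with $t_n\ge j\tau$, and put

$$A_j:=\frac1\tau\sum_{n\in J_j}h_ne_n,\qquad W_j:=\limsup d^2(x_{\nu_j},z_j).$$

For fixed $\tau$, the numbers $A_j$ are bounded, by Lemma 3.5.

We first select a round in $J_j$. Enumerate the set $Y$ of Lemma 3.6 for $z=z_j$ as $y^1,y^2,\dots$, and put

$$\bar\omega_n:=\sum_l2^{-l}\min\{1,\omega_n(y^l)\}.$$

By Lemma 3.5, $\gamma:=\sum_nh_n\bar\omega_n\to0$. The rounds with $\bar\omega_n>\sqrt\gamma$ have total weight at most $\sqrt\gamma$. Since $e_n\ge-K$, some remaining round $n_j\in J_j$ satisfies $e_{n_j}\le A_j+o(1)$. Lemma 3.6 applies to these rounds.

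Next, (3.11) and (2.1) give $d^2(x_n,z_j)\le W_j+K\tau+o(1)$ for $\nu_j\le n\le\nu_{j+1}$, and $d^2(\Phi_rz_j,z_j)\le K\tau$ for $r\le\tau$. Here $K$ may depend on $b$ but not on $\tau$. Hence, for these $n$ and $r$,

$$d^2(x_n,\Phi_rz_j)\le\Lambda_j+o(1),\qquad\Lambda_j:=2W_j+K\tau. \tag{3.13}$$

Use (3.11) with $z_j$ before round $n_j$, change the comparison point by (3.12), and use (3.11) with $z_{j+1}$ from round $n_j$ on. Since $E_{j+1}\le E_j$,

$$\begin{aligned}
d^2(x_{n_j},z_j)&\le d^2(x_{\nu_j},z_j)+\sum_{\nu_j\le n<n_j}h_n(\beta\Lambda_j+2E_j-2e_n)+o(1),\\
d^2(x_{n_j},z_{j+1})&\le d^2(x_{n_j},z_j)+\beta\tau\Lambda_j+2\tau(A_j-E_{j+1})+o(1),\\
d^2(x_{\nu_{j+1}},z_{j+1})&\le d^2(x_{n_j},z_{j+1})+\sum_{n_j\le n<\nu_{j+1}}h_n(\beta\Lambda_j+2E_j-2e_n)+o(1).
\end{aligned}$$

When these are added, the energies of the run cancel. We obtain

$$W_{j+1}\le(1+4\beta\tau)W_j+K\tau^2+2\tau(E_j-E_{j+1}).$$

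The differences $E_j-E_{j+1}$ are nonnegative and have bounded sum, so $W_j\le e^{4\beta t^*}(d^2(a,b)+K\tau)$ for $j\tau\le t^*$. By (3.13),

$$\limsup\ \max_{t_n\le t^*}d^2(x_n,\Phi_{t_n}b)\le2e^{4\beta t^*}d^2(a,b)+K\tau.$$

Let $\tau\downarrow0$ and then $b\to a$. Since $\Phi_t$ is $e^{\beta t}$-Lipschitz, $\max_{t_n\le t^*}d(x_n,\Phi_{t_n}a)\to0$. This contradicts the choice of the runs. □

## 4. Applications of Algorithm 3.1.

### 4.1. Networked optimization in Hilbert spaces.

Let $H$ be a real Hilbert space, and let the $T^{(i)}$ be firmly nonexpansive with $C\ne\emptyset$. Suppose that each $f^{(i)}\colon H\to\mathbb R$ has an $L$-Lipschitz gradient. Convexity is not assumed. Then (A1)–(A3) hold with $\kappa=L$.

For $x^+:=x-\lambda\nabla f^{(i)}(x)$, we have

$$\|x^+-z\|^2=\|x-z\|^2-\|x^+-x\|^2-2\lambda\langle\nabla f^{(i)}(x),x^+-z\rangle.$$

The quadratic upper and lower bounds for $f^{(i)}$ at $x$ therefore give

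$$\|x^+-z\|^2+(1-L\lambda)\|x^+-x\|^2+2\lambda f^{(i)}(x^+)\le(1+L\lambda)\|x-z\|^2+2\lambda f^{(i)}(z). \tag{4.1}$$

So gradient steps form a dissipative rule.

Put $f:=\sum_if^{(i)}$, and let $N_C$ be the normal cone of $C$. The solution [4] of

$$\dot u\in-\nabla f(u)-N_C(u),\qquad u(0)=a\in C, \tag{4.2}$$

satisfies (2.1) for $F$. Hence it equals $\Phi_ta$.

**Corollary 4.1.** *Run Algorithm* 3.1 *with these gradient steps and arithmetic means, using arbitrary partitions and orders.*

(i) *If $x_0=a\in C$, then $\sup_{t_n\le t^*}\|x_n-\Phi_{t_n}a\|\to0$ as $\sup_n\lambda_n\to0$, uniformly over the partitions and orders.*

(ii) *Let $\dim H<\infty$, and fix $x_0\in H$ and the sequence of partitions and orders. The run without gradient steps converges to some $b\in C$. For $0<t_*\le t^*$, we have $\|x_n-\Phi_{t_n}b\|\to0$ as $\sup_n\lambda_n\to0$, uniformly over the indices with $t_n\in[t_*,t^*]$.*

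(iii) *Suppose that every $f^{(i)}$ is strongly convex, $\lambda_n\to0$, and $\sum_n\lambda_n=\infty$. Then, for every $x_0\in H$, the sequence $(x_n)$ converges strongly to the solution $x^\star$ of* (1.1).

*Proof.* Part (i) is Theorem 3.2.

(ii) Without gradient steps, $\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\delta_n^2/N$ for all $z\in C$. Hence $\delta_n\to0$, and every cluster point lies in $C$. The distance to such a point is nonincreasing, so the sequence converges to some $b\in C$.

Take $\delta$ from Theorem 3.2 with $a=b$, and choose $n_0$ such that this run is within $\delta/2$ of $b$ at index $n_0$. For small gradient steps, $\|x_{n_0}-b\|\le\delta$, and $t_{n_0}\to0$. Apply Theorem 3.2 from index $n_0$ and use the continuity of the flow.

(iii) Let $\alpha>0$ be a common modulus of strong convexity. When $\lambda_n\le1/L$, the mapping of round $n$ is Lipschitz with constant $1-\alpha\lambda_n\le e^{-\alpha h_n}$. The flow from $x^\star$ is constant. Given $\varepsilon>0$, Theorem 3.2 shows that a run restarted from $x^\star$ at a large index $n$ stays within $\varepsilon$ of $x^\star$ for two units of time. Thus

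$$\|x_k-x^\star\|\le e^{-\alpha(t_k-t_n)}\|x_n-x^\star\|+\varepsilon\qquad(0\le t_k-t_n\le2).$$

Iterating over intervals of length between $1$ and $2$ gives $\limsup_k\|x_k-x^\star\|\le\varepsilon+\varepsilon/(1-e^{-\alpha})$. □

Part (iii) answers question (i) of the introduction and dispenses with condition (C3) of [14]. This particular consequence can also be approached by the methods of Maingé [16].

We now turn to question (ii). Suppose that the $f^{(i)}$ are strongly convex, $x_0=a\in C$, and $0<\varepsilon<\|a-x^\star\|$. The distance $\|\Phi_ta-x^\star\|$ tends to zero and decreases strictly while it is positive. It therefore equals $\varepsilon$ at a unique time $t_\varepsilon$.

Take $m_n=S+1$ and $\lambda_n=\gamma/(n+1)^p$ with $0\le p<1$. Let $n_S$ be the first index with $\|x_n-x^\star\|\le\varepsilon$. By Corollary 4.1(i), $t_{n_S}\to t_\varepsilon$ as $\gamma\downarrow0$. Consequently, for all processing orders,

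$$n_S\sim\left(\frac{(1-p)(S+1)t_\varepsilon}{\gamma}\right)^{1/(1-p)},\qquad\frac{n_S}{n_I}\to\left(\frac{S+1}{I+1}\right)^{1/(1-p)}. \tag{4.3}$$

This agrees with the trend reported in [14]. It also shows that, in this limit, the broadcast algorithm obtains the same saving in iterations if its steps are multiplied by $(I+1)/(S+1)$.

Part (ii) has a consequence for superiorization, in which summable descent steps are added to a feasibility algorithm. Whether they improve the final objective value is known as the guarantee problem [9]. Suppose that $\dim H<\infty$, that $\sum_nh_n=t^*$ is fixed, and that $b$ is not a stationary point of (4.2). Since $\frac{d}{dt}f(u)=-\|\dot u\|^2$ almost everywhere, $f(\Phi_{t^*}b)<f(b)$. Hence $\limsup_nf(x_n)<f(b)$ whenever the individual steps are small enough.

### 4.2. Hadamard and Wasserstein spaces.

In a Hadamard space, a proper lower semicontinuous convex function generates a $0$-flow, and its resolvents satisfy (2.4) with $c=1$. Projections onto closed convex sets are firm, and barycenters satisfy (3.1); see [2]. Thus both theorems apply to any finite family of such functions and firm mappings that satisfies (A3).

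Now let $X=\mathcal P_2(\mathbb R^k)$ with the Wasserstein distance. Consider functionals that are proper, lower semicontinuous, coercive, and $(-\kappa)$-convex along generalized geodesics in the sense of [1]. They generate $\kappa$-flows, and their proximal steps satisfy (2.4) with $c=1$ [1, Theorems 4.0.4 and 4.1.2, section 9.2]. Mixtures of measures satisfy (3.1). Therefore, if the functionals have dense domains and a proper sum, proximal splitting converges in arbitrary order, without the stability hypothesis of [10].

Fixed point constraints can be included. Let $R_1,\dots,R_I$ be firmly nonexpansive on $\mathbb R^k$, and suppose that their common fixed point set $\Omega$ has nonempty interior. Let $g_1,\dots,g_I$ have Lipschitz gradients. Take $f^{(0)}$ to be the entropy and $T^{(0)}=\mathrm{Id}$. For $i\ge1$, take $f^{(i)}(\mu)=\int g_i\,d\mu$, and let $T^{(i)}$ be the push-forward by $R_i$.

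Integrating (2.3) shows that the fixed points of $T^{(i)}$ are the measures supported in $\mathrm{Fix}(R_i)$. Integrating (2.3) and (4.1) against optimal couplings shows that $T^{(i)}$ is firm and that gradient steps give a dissipative rule. The flow of the entropy is the heat semigroup.

A round with one string consists of the actions

$$x\mapsto x+\sqrt{2h}\,\xi,\qquad x\mapsto R_i\big(x-h\nabla g_i(x)\big)\quad(i=1,\dots,I),$$

where $\xi$ is a fresh standard Gaussian vector. Fix an initial law in $\mathcal P_2(\Omega)$. By Theorem 3.2, as $h\downarrow0$ the laws of the iterates converge to the flow of $F$, uniformly on bounded time intervals and over all prescribed sequences of orders. This flow is the Wasserstein formulation of the Fokker–Planck equation on $\Omega$ with potential $\sum_ig_i$ and no flux through the boundary.

## 5. Conclusion and future work.

Under (A1)–(A3), the constrained sum of the participants' functions generates a gradient flow on any complete metric space, and Trotter's formula converges to it. Under Assumption 3.1, every combination of broadcast and incremental steps with small mesh follows this flow on bounded time intervals, provided that it starts near the closure of the domain. In this limit, the partition determines the clock and the processing order has no effect.

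The theorems give no rate of convergence, and it would be useful to obtain one from an error bound. For functions whose domains are not dense, we treated exact flow steps only in a fixed cyclic order. We do not know whether that order may change in a general metric space.
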